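# Each Neuron Triples the Capacity of a High-Dimensional Clifford Network with Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifford valued networks with the activation function $z/(1+|z|)$ were proposed in the hope that numbers of higher dimension would give a network more freedom. Existing approximation theorems fix the algebra and so do not measure this freedom. This paper measures it, in every signature, for networks with $d$ real inputs, one real output and unrestricted weights.

When connections may skip layers, $\log_3N+O_d(1)$ neurons are necessary and sufficient to fit $N$ arbitrary examples. Likewise $\frac dr\log_3\frac1\varepsilon+O_{d,r}(\log\log\frac1\varepsilon)$ neurons are necessary and sufficient to approximate the Hölder ball of order $r$ uniformly within $\varepsilon$. Algebras of dimension $O(N)$ and $O(\varepsilon^{-d/r})$ are large enough, and the lower bounds hold in every dimension. Over any fixed algebra both tasks need polynomially many neurons. For layered networks the base $3$ of the capacity becomes $6^{1/3}$. Finally, for fixed $d$ and $L\ge2$, networks with $L$ layers of $m\geq2$ neurons over an algebra of dimension $D\ge16$ have capacity of order $\min\{m^2D,\,m^{2L-1}\}$.

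## 1 Introduction

The theory of networks with multi-dimensional weights has mostly been developed one algebra at a time. The starting point here is the paper [CN], which continues work of Pearson and Bisset [PB94]. It carries back error propagation, and the activation function of [GK92], to all Clifford algebras, and it studies universal approximation. It observes that the components of a Clifford neuron are cross linked through their common denominator. It ends by asking whether Clifford values give more efficient representations, and suggests that higher dimensions bring more degrees of freedom.

Universality has since been established in many hypercomplex settings [BS01, Voi23, VVV24]. Sharp rates are known for complex networks [GV23], and matrix algebras have been tried experimentally [HSO20]. The Clifford algebras, however, form an infinite tower, and these results do not say what a given number of neurons can do as the algebra grows. Each connection acquires more and more real parameters, but each neuron still computes only one non-linear scalar.

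This paper shows that the benefit of dimension has a ceiling, that the ceiling is exponential in the number of neurons, and that it is reached at nearly the smallest possible dimension. The table gives the order of the number of arbitrary real examples which can be fitted. The number of real inputs and the depth $L$ are fixed, and the weights are unrestricted.

| Architecture | Algebra | Capacity |
|---|---|---|
| $s$ neurons, any feed-forward connections | any fixed algebra | $O(s^2)$ |
| $s$ neurons, any feed-forward connections | dimension at least $C\,3^s$ | $\Theta(3^s)$ |
| $s$ neurons in layers | dimension sufficiently large | $\Theta(6^{s/3})$ |
| $L\ge2$ layers of $m\ge2$ neurons | dimension $D\ge16$ | $\Theta(\min\{m^2D,m^{2L-1}\})$ |

The closest earlier results concern real networks. With the usual activation functions, of the order of $\sqrt N$ neurons fit $N$ examples [Hua03, YSJ19]. Networks whose activations rescale a whole vector are studied in [GLW21]. In [NGJH24] a chain of $O(N)$ normalization layers is shown to classify $N$ points. Networks of bounded size can be universal if the activation function is specially constructed [MP99], whereas the activation here is the original algebraic one. The technical ideas taken from elsewhere are credited where they are used.

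## 2 Clifford algebras and networks

The algebra $\mathbb R_{p,q}$ has $n=p+q$ anticommuting generators, of which $p$ square to $1$ and $q$ square to $-1$. Their ordered products $e_I$ form a basis with $D=2^n$ elements. Write $[z]_I$ for the coordinates of $z$, $[z]_0$ for its scalar part, and $|z|^2=\sum_I[z]_I^2$. The activation function is

$$f(z)=\frac z{1+|z|}=\gamma(|z|^2)\,z,\qquad \gamma(Q)=\frac1{1+\sqrt Q}.$$

**Definition 1** A *Clifford network* with $s$ neurons and input $x\in\mathbb R^d$ computes

$$z_j=\theta_j+\sum_{i=1}^du_{ji}x_i+\sum_{i<j}w_{ji}f(z_i),\qquad \Phi(x)=\Big[\theta+\sum_{j=1}^s\alpha_jf(z_j)\Big]_0, \tag{1}$$

with all weights in $\mathbb R_{p,q}$. The real number $g_j=\gamma(|z_j|^2)$ is the *gain* of neuron $j$. An *architecture* specifies which connections may be non-zero. It is *layered* if the neurons fall into layers, with the input feeding only the first, each layer feeding only the next, and only the last feeding the output. All layers counted are hidden layers.

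A Clifford valued input with $d$ variable components is a special case of (1), so the lower bounds on size apply to such inputs as well.

**Definition 2** The *capacity* of a class of networks is the largest $N$ such that any $N$ distinct points of $\mathbb R^d$, with any real targets, are fitted exactly by some member of the class.

The letters $c,C$ denote positive constants. They depend at most on $d$, $r$ and $L$, and never on the algebra.

### 2.1 Radial networks

In a *radial network* each neuron takes values in its own Euclidean space, with the same formula for $f$. The weights are arbitrary linear maps, and the output is an affine function of the $f(z_j)$. Every Clifford network is a radial network, and the next lemma is a converse. A neuron is called *terminal* if it feeds no other neuron.

**Lemma 1** *Let $n\ge2$ and $k=2^{\lfloor n/2\rfloor-1}$, so that $k^2\ge D/8$. Let $1\le t\le k$. Suppose a radial network has non-terminal neurons of dimension at most $t$ and terminal neurons of dimension at most $k\lfloor k/t\rfloor$. Then a network over $\mathbb R_{p,q}$ with the same architecture computes the same function.*

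**Proof:** Regard index sets as vectors over $\mathbb F_2$ and write $e_I^2=(-1)^{\chi(I)}$. Then $\chi$ is a quadratic form. Its polar form $|I||J|+|I\cap J|$ records whether $e_I$ and $e_J$ anticommute, and is non-degenerate on the first $2\lfloor n/2\rfloor$ coordinates.

By the classification of quadratic forms over $\mathbb F_2$ there are $\lfloor n/2\rfloor-1$ mutually orthogonal hyperbolic planes. Each gives two anticommuting basis elements of square $1$, and different pairs commute. Send the $i$'th pair to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, acting on the $i$'th factor of a tensor product. This identifies a subalgebra with the real $k\times k$ matrices, and on it

$$|Y|^2=\operatorname{tr}(Y^TY)/k,\qquad [Y]_0=\operatorname{tr}(Y)/k.$$

Put $b=\lfloor k/t\rfloor$ and let $\mathcal S$ be the $kb$-dimensional space of matrices supported on the first $b$ columns. Embed $\mathbb R^t$ isometrically in $\mathcal S$ by $\iota(z)=\sqrt{k/b}\,(I_b\otimes z)$, padded with zeros. The $b$ columns of $\iota(z)$ occupy disjoint sets of rows. Hence every linear map $\mathbb R^t\to\mathcal S$ has the form $z\mapsto w\,\iota(z)$.

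Use $\iota$ for the non-terminal neurons and any linear isometry into $\mathcal S$ for the terminal ones. Linear isometries commute with $f$, the biases and input weights are arbitrary, and every linear functional on $\mathcal S$ is of the form $[\alpha Y]_0$. ∎

## 3 The degrees of freedom in the cross linkage

Once its gains are known, a network is linear. Define sets of monomials in the variables $x_i$ and $g_i$ by

$$M_j=\{1\}\cup\{x_i: x_i\text{ feeds }j\}\cup\bigcup_{i\text{ feeds }j}g_iM_i .$$

By induction, $z_j$ is a combination of the monomials in $M_j$ with constant vector coefficients. So $Q_j=|z_j|^2$ is a real combination of the monomials in the product set $M_jM_j$, and $\Phi$ is a real combination of $1$ and the monomials in the sets $g_jM_j$.

Call the coefficients of all these real combinations the *reduced parameters*, and let $\kappa$ be their number. They determine $\Phi$ through the recursion $g_j=\gamma(Q_j)$, whatever the algebra. The same is true of radial networks.

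**Lemma 2** *An architecture with $s$ neurons has $\kappa\le\binom{d+2}2 3^s$. If it is layered then $\kappa\le C\,6^{s/3}$, where $C$ depends only on $d$. If it has $L$ layers of $m$ neurons then $\kappa\le Cm^{2L-1}$.*

**Proof:** Since $1\in M_j$, we have $\kappa\le1+2\sum_j|M_jM_j|$. A member of $M_jM_j$ has degree at most two in $x$ and at most two in each earlier gain. Thus $|M_jM_j|\le\binom{d+2}23^{j-1}$, which gives the first bound.

For the third bound, a neuron in layer $l$ has $|M_j|\le(d+l)m^{l-1}$.

For the second, let neuron $j$ lie in layer $l$, and let $\sigma_a\ge a-1$ count the neurons before layer $a$. A member of $M_jM_j$ is specified by two indices $a\le b\le l$, a monomial in $x$, one gain from each of the layers $a,\dots,b-1$, and an unordered pair of possibly equal gains from each of the layers $b,\dots,l-1$. Every positive integer $m$ satisfies $m\le3^{m/3}$ and $\binom{m+1}2\le6^{m/3}$. Therefore

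$$|M_jM_j|\le\binom{d+2}2\,6^{\sigma_l/3}\sum_{a\le b}3^{-\sigma_a/3}\,2^{-\sigma_b/3}\le C\,6^{(j-1)/3}.$$

Now sum over $j$. ∎

Over a given algebra the network also has at most $W=(s+1)(s+d+1)D$ real weight components. In the next lemma $\mu=\kappa$ if the algebra may vary, and $\mu=\min\{\kappa,W\}$ if it is fixed.

**Lemma 3** *Fix an architecture with $s\ge1$ neurons, and $N$ points.*

*(a) The target vectors which can be fitted lie in a semialgebraic set of dimension at most $\mu$. In particular, if all can be fitted then $N\le\mu$.*

*(b) If all $2^N$ patterns of strict signs occur, then $N\le Cs\mu$ with $C$ absolute.*

**Proof:** The outputs are semialgebraic functions of the reduced parameters, and also of the weights. Semialgebraic maps do not raise dimension, which proves (a).

Part (b) follows the method of [GJ95], after the square roots have been removed. Fix one point and put $v_j=1/g_j$. Say that a polynomial has *height* at most $\Delta$ if its total degree in the reduced parameters, and its degree in each $v_i$, are at most $\Delta$. The polynomial $v_1\cdots v_s\Phi$ has height at most one and the same sign as $\Phi$.

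Let $F$ have height at most $\Delta\geq1$ and involve no $v_i$ with $i>j$. Put $R=v_1\cdots v_{j-1}>0$ and $T=R^2Q_j$. Then $T$ has height at most two and $v_j=(R+\sqrt T)/R$. Hence

$$R^\Delta F=a+b\sqrt T,$$

where $a$ and $b$ have height at most $2\Delta$ and do not involve $v_j$. The sign of this expression is determined by the signs of $a$, $b$ and $a^2-b^2T$, all of height at most $6\Delta$.

After $s$ such steps, the sign of $\Phi$ is determined by $3^s$ polynomials of degree at most $6^s$ in the reduced parameters. Those parameters are themselves polynomials of degree at most $2s+2$ in the weights.

Warren's bound [War68, GJ95] says that $M\ge\mu$ polynomials of degree at most $\Delta$ in $\mu$ variables have at most $(8e\Delta M/\mu)^\mu$ sign vectors, zeros included. So either $N<\mu$ or $2^N\le(C^sN/\mu)^\mu$. In both cases $N\le C's\mu$. ∎

## 4 Function theory for the constructions

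### 4.1 From derivatives to polynomials

The constructions perturb a network whose output is zero. The use of the rank of the Jacobian to establish capacity is as in [MT24].

**Definition 3** An architecture over a given algebra *reaches* the functions $u_1,\dots,u_N$ if the following holds for every compact set $X$ and every $\varepsilon>0$. There are networks $\Phi_\tau$, with weights smooth in $\tau\in\mathbb R^N$ and with no $z_j$ ever zero, such that $\Phi_0=0$ and

$$\sup_X\Big|\,\partial_{\tau_i}\Phi_\tau\big|_{\tau=0}-u_i\Big|<\varepsilon\qquad(i=1,\dots,N).$$

A list of linear combinations of a reached list is reached. So is the result of an affine substitution for $x$, and so is a locally uniform limit of reached lists. Every reached function can be approximated uniformly on compact sets by networks, by using $\lambda^{-1}\Phi_{\lambda\tau}$ with $\lambda$ small.

**Lemma 4** *Let $E$ be an $N$-dimensional space of real analytic functions on $\mathbb R$. There are $x_0\in\mathbb R$ and $u_0,\dots,u_{N-1}\in E$ such that, locally uniformly as $\eta\to0$,*

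$$\eta^{-j}u_j(x_0+\eta x)\to x^j. \tag{2}$$

*An architecture with one input which reaches a basis of $E$ therefore reaches $1,x,\dots,x^{N-1}$. With $d$ inputs in place of the one, it has capacity at least $N$.*

**Proof:** The Wronskian of linearly independent analytic functions is non-zero at some $x_0$. So there are $u_j\in E$ with $u_j(x_0+y)=y^j+O(y^N)$, which gives (2).

Given $N$ points of $\mathbb R^d$, choose a linear form $\ell$ taking distinct values on them. The list $1,\ell,\dots,\ell^{N-1}$ is reached, and its matrix of values is invertible. For small $\varepsilon$, the map from $\tau$ to the $N$ outputs thus has invertible derivative at $0$. Its image contains a neighbourhood of $0$, and scaling the output weights gives every target. ∎

### 4.2 Independence of the gains

Suppose $K$ is obtained from $\mathbb C(x)$ by adjoining finitely many algebraic functions which are analytic on $\mathbb R$. Then $K$ is the field of meromorphic functions on a compact Riemann surface. A non-constant element of $K$ has a pole, takes every value, and has finitely many branch values.

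**Lemma 5** *Let $Q\in K$ be non-constant, and analytic and non-negative on $\mathbb R$. For all but finitely many $a>0$, none of $\rho=\sqrt{a+Q}$, $\gamma(a+Q)$ and $\gamma'(a+Q)$ lies in $K$.*

**Proof:** If $-a$ is not a branch value of $Q$ then $a+Q$ has a simple zero, so it is not a square in $K$. The other claims follow from

$$1/\gamma(a+Q)=1+\rho,\qquad -1/\gamma'(a+Q)=4\rho^2+2(1+\rho^2)\rho. \qquad ∎$$

Such a choice of $a$ will be called *fresh*. Fresh choices double the degree of the field at each neuron, so they make the square-free monomials in the gains independent. That would give the base $2$. The base $3$ requires the squares as well, and for this each gain is made to depend on all the earlier ones.

**Lemma 6** *There are numbers $a_j>0$ and $\beta_j\in\mathbb R$ such that, with*

$$g_j(x)=\gamma\Big(a_j+x^2+\prod_{i<j}\big(g_i(x)-\beta_j\big)^2\Big), \tag{3}$$

*the $3^h$ functions $g_1^{e_1}\cdots g_h^{e_h}$, $e\in\{0,1,2\}^h$, are linearly independent for every $h$.*

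**Proof:** The proof is by induction, with the additional claim that each $g_i$ vanishes at every pole of $x$. Work on the surface of $K=\mathbb C(x,g_1,\dots,g_{j-1})$, and let $U$ be the span of the $3^{j-1}$ monomials already obtained.

For a point $\xi$ of the surface, let $\omega(\xi)$ be the sum of the pole orders at $\xi$ of those $g_i$, $i<j$, which have a pole there. An element of $U$ has a pole of order at most $2\omega(\xi)$ at $\xi$. At the poles of $x$ we have $\omega=0$.

Choose $\beta_j$ different from every value $g_i(\xi)$ at the finitely many points with $\omega(\xi)>0$. Let $Q$ be the argument of $\gamma$ in (3). At each of these points $Q$ has a pole of order exactly $2\omega(\xi)$. It also has a pole at each pole of $x$. Choose $a_j$ fresh and put $\rho=\sqrt Q$. Then $g_j=1/(1+\rho)$ vanishes at the poles of $x$ on the new surface, which proves the additional claim.

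Suppose that $u_0+u_1g_j+u_2g_j^2=0$ with $u_0,u_1,u_2\in U$. Multiply by $(1+\rho)^2$ and use $\rho\notin K$ to obtain

$$2u_0+u_1=0,\qquad Qu_0=-(u_0+u_1+u_2)\in U .$$

If $u_0$ had a pole at $\xi$, then $\omega(\xi)>0$, and $Qu_0$ would have a pole there of order greater than $2\omega(\xi)$. This is impossible in $U$, so $u_0$ is constant. At a pole of $x$ the function $Q$ is infinite while every element of $U$ is finite, so $u_0=0$. It follows that $u_1=u_2=0$. ∎

### 4.3 Keeping the dimension small

A neuron carrying all $2^h$ square-free monomials would need, in Lemma 1, an algebra of dimension about $4^h$. The next lemma reduces this to about $3^h$. Writing a polynomial as a bilinear form in two lists of square root length is the idea of [PS73]. The way the lists are balanced was suggested by entanglement combing [YE09].

Call $\prod_i(\lambda_i+\lambda_i'y_i)$ a *simple product* in the variables $y_i$.

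**Lemma 7** *For even $h$ there are two lists $\phi,\psi$ of simple products in $y_1,\dots,y_h$, each of length at most $2\cdot3^{h/2}$, such that the products $\phi_u\psi_v$ span a space of dimension at least $3^{h-1}$.*

**Proof:** Let $b=h/2$. Identify the polynomials of degree at most two in each of $b$ variables with the functions on $\{0,1,2\}^b$. Let $\mathcal M$ be the list of the $2^b$ square-free monomials.

For $a\in\{0,1,2\}^b$, the product $\pi_a=\prod_i(y_i-a_i)$ is non-zero exactly on a box of $2^b$ points. The list $\mathcal M$ spans all functions on this box, so $\pi_a\mathcal M$ spans all functions supported on it.

A random box contains a given point with probability $(2/3)^b$. Hence some $\lceil(3/2)^b\rceil$ boxes cover at least $(1-1/e)3^b$ points. Let $\mathcal P$ be the list of their products $\pi_a$.

On the two halves of the variables take $\phi=\mathcal P\otimes\mathcal M$ and $\psi=\mathcal M\otimes\mathcal P$. Both have length at most $2\cdot3^b$. Their products span a space of dimension at least $(1-1/e)^23^h\ge3^{h-1}$. ∎

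## 5 The capacity result

Suppose that vectors $\phi(x)$ and $\psi(x)$ are affine functions of the outputs of existing neurons. A *terminal pair* consists of two further neurons, with net inputs $(\sqrt a,\ \psi+B\phi)$ and $(\sqrt a,\ \psi)$, where $B$ is a matrix. Their gains can be read from the first coordinates of their outputs. The difference of the gains vanishes at $B=0$, and its derivative there with respect to $B_{vu}$ is

$$2\gamma'(a+|\psi|^2)\,\psi_v\phi_u. \tag{4}$$

**Theorem 1** *Let $h\ge2$ be even. Over every Clifford algebra of dimension at least $C_d3^{dh}$, networks with $dh+2$ neurons reach the list of all monomials $x_1^{e_1}\cdots x_d^{e_d}$ with $e_i<3^{h-1}$. One may take $C_1=288$.*

**Proof:** Take the functions of Lemma 6, and list $g_j(x_i)$ as $G_1,\dots,G_{dh}$, in lexicographic order of $(i,j)$. Evaluate the lists of Lemma 7 at $g_1,\dots,g_h$. By Lemma 6 their products span a space $E$ of analytic functions of one variable, with $\dim E\ge3^{h-1}$. Let $\phi$ and $\psi$ be the tensor products of these lists over the $d$ inputs. The functions $\phi_u\psi_v$ then span $E^{\otimes d}$.

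Form a vector whose entries are those of $\phi$ and $\psi$, together with the $dh$ products $\prod_{l<j}(g_l(x_i)-\beta_j)$. Its length is

$$T\le2(2\cdot3^{h/2})^d+dh.$$

Each entry is a simple product in the $G_\nu$. Let $P_\nu$ be the vector of partial products, up to and including the factor in $G_\nu$. Then, for suitable diagonal matrices,

$$P_0=(1,\dots,1),\qquad P_\nu=\Lambda_\nu P_{\nu-1}+\Lambda_\nu'G_\nu P_{\nu-1}. \tag{5}$$

If $\nu$ corresponds to $(i,j)$, the product needed in (3) is a coordinate of $P_{\nu-1}$. Call it $y_\nu$.

A radial network now imitates (5), with tildes marking the quantities it computes. For $\delta>0$, give neuron $\nu$ the net input

$$z_\nu=\big(\sqrt{a_j},\ x_i,\ \tilde y_\nu,\ \delta\tilde P_{\nu-1}\big).$$

Let $\tilde G_\nu$ be its gain, and define $\tilde P_\nu$ by (5) with $\tilde G_\nu$ in place of $G_\nu$. The last block of $f(z_\nu)$ is $\delta\tilde G_\nu\tilde P_{\nu-1}$. So $\tilde P_\nu$ is an affine function of the outputs of the first $\nu$ neurons, and this does define a network. Since

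$$\tilde G_\nu=\gamma\big(a_j+x_i^2+\tilde y_\nu^2+\delta^2|\tilde P_{\nu-1}|^2\big),$$

induction shows that $\tilde P_\nu\to P_\nu$ locally uniformly as $\delta\to0$.

Add a terminal pair for $\tilde\phi,\tilde\psi$, with $a=1$. By (4) the architecture reaches a basis of $H\cdot E^{\otimes d}$, where $H=\gamma'(1+|\psi|^2)$ is continuous and never zero. Substitute $x_0+\eta x_i$ for each $x_i$ and apply (2) in each variable. As $\eta\to0$ the factor $H$ tends to a non-zero constant, so the monomials are reached.

Every neuron has dimension at most $T+3$, so Lemma 1 applies when $D\ge8(T+3)^2$. For $d=1$ we have $T+3\le6\cdot3^{h/2}$. ∎

**Theorem 2** *Over every Clifford algebra of dimension at least $2^{13}N$, any $N$ distinct points of $\mathbb R^d$ with any real targets are fitted exactly by a network with fewer than $\log_3N+5$ neurons.*

*Conversely, suppose that $s$ neurons suffice for all targets on some $N$ points, even with an algebra depending on the targets. Then $s\ge\log_3N-\log_3\binom{d+2}2$.*

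**Proof:** Take the least even $h\ge2$ with $3^{h-1}\ge N$, so that $3^h<27N$. Apply Theorem 1 with $d=1$, noting that $288\cdot27<2^{13}$, and then Lemma 4. The converse follows from Lemmas 2 and 3(a). ∎

**Corollary 1** *Over a large enough algebra, every Boolean function of $d$ bits is computed exactly with fewer than $d\log_32+5$ neurons. Some such functions need $d\log_32-O(\log d)$ neurons over every algebra, even if only the sign of the output has to be correct.*

**Proof:** Use Theorem 2 with $N=2^d$, and then Lemmas 2 and 3(b). ∎

The weights used above are special, but the rank they exhibit is typical. It is this rank which determines the directions in which back error propagation can move the outputs.

**Corollary 2** *Let $s\ge\log_3N+5$ and $D\ge2^{13}N$, and fix $N$ distinct points. For almost all weights in (1), the Jacobian of the $N$ outputs with respect to the weights has rank $N$.*

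**Proof:** The equation $z_j=0$ at a given point determines $\theta_j$ from the other weights. So the weights for which some net input vanishes at some example form a closed semialgebraic set of codimension at least $D\ge2$. Its complement is connected, and the outputs are analytic there.

By the proof of Lemma 4, some $N\times N$ minor is non-zero at one point of this complement; any unused neurons are given a constant non-zero net input. That minor is therefore non-zero almost everywhere. ∎

## 6 The approximation result

Write $r=r_0+\alpha$, with $r_0\geq 0$ an integer and $0<\alpha\le1$. The *Hölder ball* $\mathcal H^r$ consists of the functions on $[0,1]^d$ whose derivatives up to order $r_0$ are bounded by one, and whose derivatives of order $r_0$ are $\alpha$-Hölder with constant one. By Jackson's theorem, each of them is uniformly within $CN^{-r}$ of a polynomial of degree less than $N$ in each variable. Throughout this section $\varepsilon$ is small in terms of $d$ and $r$.

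**Theorem 3** *Over every Clifford algebra of dimension at least $C\varepsilon^{-d/r}$, each member of $\mathcal H^r$ is uniformly within $\varepsilon$ of a network with at most*

$$\tfrac dr\log_3\tfrac1\varepsilon+C$$

*neurons. Conversely, if $s$ neurons suffice for all of $\mathcal H^r$, with any weights and any algebras, then*

$$s\ge\tfrac dr\log_3\tfrac1\varepsilon-\log_3\log\tfrac1\varepsilon-C.$$

*If they suffice over one algebra of dimension $D$, then also $s^3D\ge c\,\varepsilon^{-d/r}$.*

**Proof:** Take the least even $h$ for which the Jackson error with $N=3^{h-1}$ is below $\varepsilon/2$, and apply Theorem 1.

The converse uses a standard argument, see for example [Yar17]. Place disjoint smooth bumps of height $2\varepsilon$ and width $C\varepsilon^{1/r}$ at $c\,\varepsilon^{-d/r}$ points. Every signed sum of the bumps lies in $\mathcal H^r$, so the approximating networks realize every sign pattern on these points. Lemmas 2 and 3(b) give $s3^s\ge c\,\varepsilon^{-d/r}$, and for a fixed algebra they give $s^3D\ge c\,\varepsilon^{-d/r}$. ∎

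The limits used in Theorem 1 give no control of the weights. The next theorem shows that polynomially bounded weights cost only a constant factor in the number of neurons.

**Theorem 4** *Over every Clifford algebra of dimension at least $C\varepsilon^{-d/r}$, each $F\in\mathcal H^r$ is uniformly within $\varepsilon$ of a layered network with two neurons in each layer, at most $\frac dr\log_2\frac1\varepsilon+C$ layers, and weights of norm at most $\varepsilon^{-C}$.*

**Proof:** Put $y_i=(1+x_i)/2$. Extend $F$, as a function of $y$, to a function on $[-1,1]^d$ which is even in each variable and has bounded Hölder norm. There is an $h$ with $2^h\le C\varepsilon^{-1/r}$ for which this function is within $\varepsilon/2$ of a polynomial $\pi$, even and of degree less than $2^{h+1}$ in each variable. The Chebyshev coefficients of $\pi$ are bounded by $C$.

The Chebyshev identity $T_{2^j+u}=2T_{2^j}T_u-T_{2^j-u}$ expresses $\pi$ as a combination of square-free monomials in the $dh$ quantities $T_{2^j}(y_i)$, $1\le j\le h$. The coefficients are at most $C3^{dh}$. Dividing these quantities into two nearly equal groups gives $\pi=\psi\cdot B\phi$, where $\phi$ and $\psi$ list the square-free monomials of the two groups.

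All of these can be computed in a state vector $S$ of length $t\le C2^{dh/2}$, which starts as $(y,1,\dots,1)$. In each of $dh$ steps some coordinates are multiplied by $2v^2-1$, where $v$ is a specified coordinate of $S$, and the rest are kept. The coordinates stay in $[-1,1]$.

A step is imitated by two neurons with net inputs $(1,\delta v,\delta^2S)$ and $(1,0,\delta^2S)$. Let their gains be $G$ and $G'$. We have $\gamma(1+u)=\frac12-\frac u8+O(u^2)$. So for $\|S\|_\infty\le2$ and $\delta^4t\le1$,

$$2G'S=S+O(\delta^4t),\qquad 8\delta^{-2}(G'-G)S=v^2S+O(\delta^2t)$$

in the maximum norm. The left hand sides are linear in the outputs of the two neurons, with coefficients $O(\delta^{-4})$. An exact step has bounded Lipschitz constant on $\|S\|_\infty\le2$. Hence the error after $dh$ steps is at most $C^{dh}t\delta^2\le\varepsilon^{-C}\delta^2$, provided this is below one.

The last layer has net inputs $(1,\delta(\psi\pm B\phi))$ and gains $G^\pm$, and

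$$2\delta^{-2}(G^--G^+)=\psi\cdot B\phi+O(\varepsilon^{-C}\delta^2).$$

Take $\delta$ to be a sufficiently high fixed power of $\varepsilon$. Finally apply Lemma 1, in a Clifford subalgebra of dimension $O(t^2)$. This enlarges the weights by at most a power of $t$. ∎

## 7 Layered networks

With one hidden layer, which is the case treated by the approximation theorem of [CN], Lemmas 2 and 3 bound the capacity by $Cm$ whatever the algebra. With more layers the dimension matters, up to a saturation point which the next theorem locates.

**Theorem 5** *Let $L\ge2$, $m\ge2$ and $D\ge16$, and put $\Gamma=\min\{m^2D,\ m^{2L-1}\}$. The capacity of networks with $L$ layers of $m$ neurons, over any Clifford algebra of dimension $D$, lies between $c\Gamma$ and $C\Gamma$.*

*For $d=1$, their worst-case uniform error on $\mathcal H^r$ lies between $c(m\Gamma)^{-r}$ and $C\Gamma^{-r}$.*

**Proof:** The upper bound on capacity follows from Lemmas 2 and 3(a). The lower bound on the error follows as in Theorem 3. By Lemma 4 and Jackson's theorem, it remains to reach $c\Gamma$ independent analytic functions of one variable.

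Let $b=\lfloor m/2\rfloor$, and let $k\ge2$ be as in Lemma 1. The first $L-1$ layers consist of two separate strands, each with $b$ neurons per layer. In each strand start with $P_0=(x)$. Let $P'_{l-1}$ be $P_{l-1}$, cut down to its first $k-1$ entries if it is longer. Each neuron of the strand in layer $l$ has net input $(\sqrt a,P'_{l-1})$, with its own $a$. The vector $P_l$ lists the products of the $b$ new gains with the entries of $P'_{l-1}$, and is part of the output of that layer.

Every entry is $x$ times a product of gains. So $|P'_{l-1}|^2$ vanishes only at $x=0$ and is non-constant. Each $a$ can therefore be chosen fresh over the field generated by $x$ and all the gains chosen before it. The square-free monomials in the gains are then independent.

Let $\phi$ and $\psi$ be the vectors $P_{L-1}$ of the two strands. They have length $bt$, where $t=\min\{b^{L-2},k-1\}$, and the neurons so far have dimension at most $t+1$. Cut $\psi$ down to the length

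$$t'=\min\big\{bt,\ k\lfloor k/(t+1)\rfloor-1\big\}\ \ge\ \min\{bt,\ k^2/(8t)\}.$$

The products $\phi_u\psi_v$ are $x^2$ times distinct square-free monomials, so they are independent. Let $K$ be the field built so far.

The last layer consists of $b$ terminal pairs, with separate matrices $B_j$ and successively fresh constants $a_j$. The output is the sum of their $b$ differences of gains. By Lemma 5, $H_j=\gamma'(a_j+|\psi|^2)$ lies outside a field containing $K$ and $H_1,\dots,H_{j-1}$. So the $H_j$ are independent over $K$. By (4), the architecture reaches the independent functions $H_j\phi_u\psi_v$. Their number is

$$b^2tt'\ge\min\{b^3t^2,\ b^2k^2/8\}\ge\min\{b^{2L-1},\ b^2D/64\}.$$

For the last inequality, either $t=b^{L-2}$ or $t\ge k/2$. The terminal neurons have dimension $t'+1$, so Lemma 1 applies. ∎

Thus the capacity grows in proportion to the dimension until $D$ is of the order of $m^{2L-3}$, and then stops growing.

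For $d=1$ and unrestricted algebras, the theorem also shows that every additional layer improves the rate of approximation. The error with $L$ layers is at least $cm^{-2Lr}$, while the error with $L+1$ layers is at most $Cm^{-(2L+1)r}$.

When the depth is free, three neurons in each layer attain the optimal growth of capacity.

**Theorem 6** *Over all sufficiently large Clifford algebras, layered networks with at most $s\ge5$ neurons have capacity between $6^{\lfloor(s-2)/3\rfloor}$ and $C\,6^{s/3}$, where $C$ depends only on $d$.*

**Proof:** There are finitely many architectures, so Lemmas 2 and 3(a) give the upper bound.

For the lower bound, start with $P_0=(x)$. Give layer $l$ three neurons $(\sqrt{a_i},P_{l-1})$, with successively fresh constants, and put $P_l=(g_1,g_2,g_3)\otimes P_{l-1}$, where the $g_i$ are their gains.

Let $K$ be the field of the earlier layers, and write $g_i=1/(1+\rho_i)$. Then $\rho_i^2\in K$, and the eight square-free monomials in the $\rho_i$ are independent over $K$. Up to non-zero factors in $K$, the six products $g_ig_j$ are

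$$(\rho_i-1)(\rho_j-1)\quad(i<j),\qquad \rho_i^2+1-2\rho_i .$$

They are independent over $K$, as is seen by comparing first the coefficients of $\rho_i\rho_j$ and then those of $\rho_i$. By induction, the products of two entries of $P_l$ span a space of dimension $6^l$.

Add a terminal pair with $\phi=\psi=P_l$. By (4) and Lemmas 1 and 4, these $3l+2$ neurons have capacity at least $6^l$. ∎

## 8 Relation to real valued networks

Over the real numbers, the complex numbers, the quaternions or any other fixed Clifford algebra, Lemma 3 shows that fitting $N$ examples takes at least $c\sqrt{N/D}$ neurons. Theorem 3 shows that approximating $\mathcal H^r$ takes at least $c(\varepsilon^{-d/r}/D)^{1/3}$. Letting the algebra grow replaces both quantities by logarithms.

The reason is the cross linkage noticed in [CN]. A single gain multiplies every component of a neuron, so later neurons receive products of gains along exponentially many paths. The norm then multiplies these paths in pairs. Each gain can occur in such a pair with exponent $0$, $1$ or $2$, which is where the base $3$ comes from.

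The saving is in neurons, and hence in square roots and divisions. It is not a saving in real weights, since $N$ arbitrary targets always require $N$ of those. Few are wasted, however: with the smallest algebra allowed in Theorem 2, the network has $O_d(N\log^2N)$ real weight components.

## 9 Conclusion and further work

For real inputs and a real output, this paper has determined how much a Clifford network can gain from a larger algebra. The ceiling on capacity is of order $3^s$ for general architectures, $6^{s/3}$ for layered ones and $m^{2L-1}$ at fixed depth, in every signature.

Several questions remain.

- It is not shown that the base $3$ can be attained with polynomially bounded weights. Theorem 4 attains the logarithmic order with a larger constant.
- The approximation bounds in Theorem 5 cover one input only and differ by a factor $m^r$, although the capacity bounds match for every $d$.
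- Corollary 2 concerns the rank of the Jacobian and says nothing about its conditioning. Whether back error propagation trains these very small networks quickly is left open.
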